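# Adaptation to sums of dyadic piecewise polynomials in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a piecewise polynomial on a partition of $[0,1]^d$ into dyadic rectangles costs a risk of order $1/n$ per rectangle, with no logarithmic factor. We ask whether a fast estimator can pay the same price for *sums* of such functions, built on any number of unrelated partitions. We construct a density estimator that does so in $O(n\log^{2d+1}n)$ operations. In particular, it competes with all dyadic partitions, recursive or not, although penalized selection among them is shown to be NP-hard for $d\ge3$. It also reaches the minimax rate, up to a constant, over sums of bounded functions with different anisotropic and inhomogeneous smoothness.

## 1 Introduction

A multivariate function is often a superposition of effects, each with its own preferred directions and its own singularities. A single effect is well described by a partition $m$ of the unit cube into dyadic rectangles and by the space $S_m$ of piecewise polynomials on $m$. Following Donoho [6], Akakpo [1] studied a penalized estimator $\tilde s$ of a bounded density $s$ that selects such a partition from $n$ observations. For a fixed degree, her oracle inequality reads
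$$\mathbb E\|s-\tilde s\|^2\le C\inf_m\Big\{\inf_{f\in S_m}\|s-f\|^2+\frac{\#m}{n}\Big\},\tag{1}$$
where $m$ ranges over the dyadic partitions above a given resolution. No logarithm appears in (1), and this is what yields minimax rates up to constants.

These models behave badly under addition. A sum of $d$ step functions with $k$ steps, one in each variable, is described by $d$ partitions with $dk$ rectangles in all, but may require $k^d$ rectangles in a single partition. Statistical consequences for trees are studied in [16]. It is thus natural to ask whether an efficient estimator can satisfy
$$\mathbb E\|s-\tilde s\|^2\le C\inf_{k\ge1}\ \inf_{m_1,\dots,m_k}\Big\{\inf_{f\in S_{m_1}+\dots+S_{m_k}}\|s-f\|^2+\frac{\#m_1+\dots+\#m_k}{n}\Big\}.\tag{2}$$
For $d\ge3$ the question already arises with $k=1$. The estimator of [1] is defined over all dyadic partitions, but the counting argument and the dynamic programming used there cover only the *recursive* ones, obtained by successive halvings. The two notions agree for $d\le2$ [4, Lemma 8.2] and differ for $d\ge3$.

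The efficient methods known to us fall short of (2). Chatterjee and Goswami [4] prove oracle inequalities with a factor $\log n$ for a single tree, and treat nonrecursive partitions by refining them into trees. The recent work of Xu, Ghosh and Tan [17] also concerns a single tree. A sum of polynomials on $D$ dyadic rectangles has $O(D\log^d n)$ nonzero coefficients in a tensor product wavelet basis, so thresholding as in Neumann [14] gives a risk bound of order $D\log^{d+1}(n)/n$. For noiseless two-dimensional arrays, Karloff, Korn, Makarychev and Rabani [13] find a representation by weighted tree-structured rectangles whose expected size is at most twice the minimum. They leave inexact data for future work.

We prove (2) in every dimension and for every fixed degree, with an estimator computable in nearly linear time. It alternates two steps, in the spirit of the model-based recovery algorithms of Hegde, Indyk and Schmidt [11]. One step selects a connected set of wavelet coefficients by the Goemans–Williamson algorithm [9], a device taken from [11]. The other step is the main new ingredient. A large jump creates many significant coefficients at coarser scales, and estimating them one by one costs logarithms. We deduce them from finer ones, by cutting suitable slabs out of each rectangle. The idea of estimating the coefficients of a jump jointly appears in dimension one in Dragotti and Vetterli [7]. Our constants are large, and our estimator is not itself a short sum of piecewise polynomials: only its risk is compared with such sums.

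Section 2 describes the algorithm and gives a deterministic error bound. Section 3 deals with density estimation and with computation. The results of Section 2 are proved in Section 4, and the theorems of Section 3 in Sections 5, 6 and 7.

## 2 Recovery of sums of dyadic piecewise polynomials

### 2.1 Notation

We fix $d\ge1$ and $r\ge0$. A polynomial always has degree at most $r$ in each variable. The letters $C,c,C_i$ denote positive constants that depend only on $d$ and $r$. We write $|\cdot|$ for Lebesgue measure, $\#$ for cardinality and $\|\cdot\|$ for the $\mathbb L_2$-norm. A dyadic rectangle $J=J_1\times\dots\times J_d$ is a product of dyadic subintervals of $[0,1]$, and $Q=[0,1]^d$.

**Clusters.** Let $\mathcal D_\star$ be a finite nonempty family of dyadic rectangles that contains every dyadic rectangle containing one of its members. Two members are adjacent if one is a half of the other. This defines a graph with degrees at most $3d$, whose graph distance is denoted by $\operatorname{dist}$. A *cluster* is a connected subset of $\mathcal D_\star$ containing $Q$. A cluster can be encoded by a walk around a spanning tree, so at most $(3d)^{2k}$ clusters have $k$ elements.

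For $B\subseteq\mathcal D_\star$, let $V_B$ be the space of sums $\sum_{K\in B}f_K$, where $f_K$ vanishes outside $K$ and is polynomial on each of the $2^d$ rectangles obtained by halving all sides of $K$.

**Masks.** For a finite family $G$ of dyadic intervals and a dyadic interval $I$, set
$$c_I(G)=\sum_{S\in G,\ S\subseteq I}\big(|S|/|I|\big)^{1/2}.$$
We call $G$ a *mask* if $c_I(G)\le1$ for all $I$. Its members are then disjoint, and $\Omega_G$ denotes the complement of their union in $[0,1]$. An interval is *hidden* by $G$ if it lies in a member of $G$.

A finite family of dyadic subintervals of $I_0$ is *regularized* as follows. Go through the dyadic intervals $I\subseteq I_0$ that contain a member, from the shortest to the longest. Whenever $c_I>1$, replace the members contained in $I$ by $I$ itself. The result is a mask that hides all the original intervals, and $c_{I_0}$ has not increased.

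**Wavelets.** Let $G$ be a mask. For $I\ne[0,1]$, let $U_I^G$ be the space of functions $P\mathbf 1_{I\cap\Omega_G}$ with $P$ polynomial, and set $U^G_{[0,1]}=\{0\}$. If $I^-$ and $I^+$ are the halves of $I$, put
$$W_I^G=(U_{I^-}^G\oplus U_{I^+}^G)\ominus U_I^G.$$
These spaces form an orthogonal decomposition of $\mathbb L_2(\Omega_G)$. They are Alpert's multiwavelets [2] when $G$ is empty, and weighted Alpert wavelets [15] in general. Let $\Delta_I^G$ be the orthogonal projection of $\mathbb L_2([0,1])$ onto $W_I^G$.

For a $d$-tuple of masks $\mathbf G=(G_1,\dots,G_d)$, set $\Delta_J^{\mathbf G}=\bigotimes_l\Delta_{J_l}^{G_l}$. This projection has rank at most $(2r+2)^d$. A rectangle is hidden if one of its sides is, and then $\Delta^{\mathbf G}_J=0$. We drop the superscript when the masks are empty, and we write
$$\Pi_A=\sum_{J\in A}\Delta_J,\qquad [g]=\sup_J\|\Delta_Jg\|,\qquad \mathcal H=V_{\mathcal D_\star}.$$
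The range of $\Delta_K$ lies in $V_{\{K\}}$, and $\Delta_J$ vanishes on $V_{\{K\}}$ unless $J\supseteq K$. Hence $\mathcal H$ is the range of $\Pi_{\mathcal D_\star}$.

### 2.2 Recovery algorithm

The input is a function $y\in\mathcal H$ and a noise level $\eta>0$. The algorithm uses three operations.

**Extrapolation.** Let $g\in\mathcal H$ and $t>0$, and let $C_0\ge1$ be the constant of Lemma 2 below. For each $J\in\mathcal D_\star$ separately, start with $d$ empty masks $\mathbf G$. Let $\tau$ run in decreasing order through the numbers $8C_0t2^i$, $0\le i\le i_1$, where $i_1$ is the first index for which this number is at least $[g]$. For each $\tau$, make the following *pass*.

- Flag all $J'\in\mathcal D_\star$ with $J'\subseteq J$ and $\|\Delta_{J'}^{\mathbf G}g\|>\tau$.
- For each flagged $J'$, choose a direction $l$ minimizing $|J'_l|/|J_l|$ and add $J'_l$ to $G_l$.
- Regularize each $G_l$ inside $J_l$.

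Denoting the final masks by $\mathbf G(J)$, set
$$\mathcal E_t(g)=\sum_{J\in\mathcal D_\star}\Delta_J\big(g-\Delta_J^{\mathbf G(J)}g\big).$$
Thus we cut out of $J$ the slabs where $g$ has significant detail. Whatever remains of the coefficient at $J$ is treated as noise and subtracted.

**Selection.** Given prizes $\pi(J)\ge0$, we compute a cluster $A$ such that
$$\pi(A)-8\eta^2\#A\ \ge\ \pi(A')-17\eta^2\#A'\quad\text{for every cluster }A',\tag{3}$$
where $\pi(A)=\sum_{J\in A}\pi(J)$. This relies on the following result of [9], in the implementation of [10, 11]. In a graph $(V,E)$ with edge costs and vertex prizes given with $\ell$ bits, one can find in time $O(\ell\,\#E\log\#V)$ a tree $T$ such that, for every tree $T'$,
$$\mathrm{cost}(T)+2\,\mathrm{prize}(V\setminus T)\le2\,\mathrm{cost}(T')+2\,\mathrm{prize}(V\setminus T').$$
Inequality (3) follows by taking edge costs $16$ and prizes $\lfloor\pi(J)/\eta^2\rfloor$. An extra prize $16\#\mathcal D_\star$ at $Q$ forces $Q$ into the tree.

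**Pruning.** Let $A$ be a cluster, $T\subseteq\mathcal D_\star$ and $b\ge1$. Walk around a spanning tree of $A$, from $Q$ back to $Q$. List the elements of $T\cap A$ as $J^1,\dots,J^k$, according to their times of first visit $p_1<\dots<p_k$. Set $J^{k+1}=Q$ and $p_{k+1}=2(\#A-1)$. We keep $J^i$, for $i\le k$, if
$$p_j-p_i\le b(j-i)\quad\text{for all } i<j\le k+1.\tag{4}$$

**The algorithm.** Let $i_\star$ be the least integer such that $2^{i_\star}\eta\ge\|y\|+\eta\sqrt{\#\mathcal D_\star}$. Start from $g=0$. For $b=2^{i_\star},\dots,2,1$, perform the following *round* with $t=b\eta$.

1. Compute $h=\mathcal E_t(g)$ and $u=y-h$.
2. Set $T=\{J:\|\Delta_Ju\|>t\}$, and select a cluster $A$ for the prizes $\pi(J)=\|\Delta_Ju\|^2\mathbf 1_{J\in T}$.
3. If $b>1$, let $T'$ be the set kept by pruning. If $b=1$, let $T'=T\cap A$.
4. Replace $g$ with $h+\Pi_{T'}u$.

The final value of $g$ is denoted by $\mathcal A_\eta(y)$.

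### 2.3 Error bound over clusters

A recursive partition lies in the cluster formed by the nodes of its tree. A comparable statement holds without any tree.

**Proposition 1.** *Every partition $m\subseteq\mathcal D_\star$ of $Q$ is contained in a cluster with at most $9d\,\#m$ elements.*

A union of clusters is a cluster. So if $m_1,\dots,m_k\subseteq\mathcal D_\star$, then $S_{m_1}+\dots+S_{m_k}\subseteq V_B$ for a cluster with $\#B\le9d\sum_i\#m_i$. Proposition 1 also bounds the number of all dyadic partitions of size $D$ by $C^D$, which is the kind of count needed in [1].

The next result says that extrapolation confines a uniformly small error to the vicinity of the unknown rectangles, however large the function itself may be. For $B\subseteq\mathcal D_\star$, set
$$\omega_B(J)=\sum_{K\in B,\ K\subseteq J}\big(|K|/|J|\big)^{1/(3d)}.$$

**Proposition 2.** *Let $B\subseteq\mathcal D_\star$, $f\in V_B$, $g\in\mathcal H$ and $t>0$. If $[g-f]\le4t$, then for all $J\in\mathcal D_\star$,*
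$$\|\Delta_J(\mathcal E_t(g)-f)\|\le C_1t\,\omega_B(J).$$

For the full algorithm, the error need only be controlled on clusters.

**Theorem 1.** *Let $B_0$ be a cluster, $f\in V_{B_0}$ and $D\ge0$. If $y\in\mathcal H$ satisfies*
$$\|\Pi_A(y-f)\|^2\le\eta^2(\#A+D)\quad\text{for every cluster }A,\tag{5}$$
*then*
$$\|\mathcal A_\eta(y)-f\|^2\le C\eta^2(\#B_0+D).$$

The algorithm uses neither $B_0$ nor $D$, and $C$ does not depend on $\mathcal D_\star$.

## 3 Application to density estimation

### 3.1 Framework and notation

Let $Y_1,\dots,Y_n$, $n\ge4$, be independent with a common bounded density $s$ on $Q$. We consider two choices of $\mathcal D_\star$.

- The family $\mathcal D_{\rm grid}$ consists of the dyadic rectangles whose sides are all at least $(\log(n)/n)^{1/d}$. It contains all the rectangles used by the estimator of [1].
- The family $\mathcal D_{\rm full}$ contains in addition all dyadic rectangles of volume at least $\log^{2d}(n)/n$.

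Summing over the possible side lengths gives, in both cases,
$$\sup_{x\in Q}\sum_{J\in\mathcal D_\star,\ J\ni x}|J|^{-1/2}\le C\sqrt{n/\log n}.\tag{6}$$
Let $y\in\mathcal H$ be the projection estimator, defined by $\langle y,u\rangle=n^{-1}\sum_iu(Y_i)$ for all $u\in\mathcal H$. By (6), $\sum_{J\ni x}|J|^{-1}\le Cn/\log n$. A unit vector in the range of $\Delta_J$ is supported in $J$ and bounded by $C|J|^{-1/2}$. It follows that
$$\#\mathcal D_\star\le Cn/\log n,\qquad \|y\|^2+\|\Pi_{\mathcal D_\star}s\|^2\le Cn.\tag{7}$$
Last, $n_K$ is the number of observations in $K$, and $\widehat L=\max_{K\in\mathcal D_\star}n_K/(n|K|)\ge1$.

### 3.2 Selecting a single partition

Restricting (1) to recursive partitions may increase its right-hand side by a power of the number of rectangles. The following example is a dyadic form of a construction of Hershberger, Suri and Tóth [12].

**Proposition 3.** *Let $d=3$ and let $k$ be a power of $2$. There is a partition into $5k^3$ dyadic rectangles whose recursive refinements all have at least $k^4$ rectangles.*

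***Proof:*** Divide $Q$ into $k^3$ equal cubic blocks, and read directions modulo $3$. A rod of direction $l$ has side $[0,1]$ in direction $l$, the lower half of a block side in direction $l+1$, and the upper half of a block side in direction $l+2$. The $3k^2$ rods are disjoint and miss two octants of each block. Slice each rod into $k$ equal plates of full length. The plates and the remaining octants form the partition.

Take a recursive refinement and a block, and consider the smallest node of the tree that contains the block. This node is not a leaf. If it is halved in direction $l$, its $l$-th side equals that of the block. Each of the $k$ plates of direction $l$ crossing the block therefore contains a leaf that lies inside the block. This gives $k^4$ leaves in all. $\blacksquare$

On the other hand, the criterion of [1] is hard to minimize over all partitions. In degree $0$, with the penalty of [1, Proposition 5] and after multiplication by $n$, this criterion is
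$$\mathrm{crit}(m)=\sum_{K\in m}\Big(-\frac{n_K^2}{n|K|}+\kappa_1\frac{n_K(n-n_K)}{n(n-1)|K|}+\kappa_2+\big(\kappa_4+(\kappa_3+\kappa_5)\widehat L\big)\log(8d)\Big).$$
Here $m$ and $\widehat L$ involve only rectangles with sides at least $2^{-j_\star}$, for a given $j_\star$ such that $2^{dj_\star}\le n/\log n$.

**Theorem 2.** *Fix $d\ge3$ and positive rationals $\kappa_1,\dots,\kappa_5$. Given the sample and $j_\star$, finding a partition that minimizes $\mathrm{crit}$ is NP-hard.*

### 3.3 Oracle inequality and adaptation

We estimate $s$ by $\tilde s=\mathcal A_\eta(y)$.

**Theorem 3.** *There is a constant $\kappa\ge1$, depending only on $d$ and $r$, with the following properties.*

*i) Let $\mathcal D_\star$ be $\mathcal D_{\rm grid}$ or $\mathcal D_{\rm full}$. If $L\ge\|s\|_\infty$ and $\eta^2=\kappa L/n$, then*
$$\mathbb E\|s-\tilde s\|^2\le C\min_{B\text{ cluster}}\Big\{\inf_{f\in V_B}\|s-f\|^2+\frac{L\,\#B}{n}\Big\}.$$

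*ii) If $\mathcal D_\star=\mathcal D_{\rm grid}$ and $\eta^2=\kappa\widehat L/n$, the same inequality holds with $L=\|s\|_\infty$.*

The estimator in ii) uses no information about $s$. Proposition 1 now gives (2). Since any member of $\mathcal D_\star$ is at distance at most $\log_2n$ from $Q$, we also obtain a bound for unstructured sums.

**Corollary 1.** *In both cases of Theorem 3, for all $k$, all partitions $m_1,\dots,m_k\subseteq\mathcal D_\star$ and all $f_i\in S_{m_i}$,*
$$\mathbb E\|s-\tilde s\|^2\le C\Big(\Big\|s-\sum_{i=1}^kf_i\Big\|^2+\frac Ln\sum_{i=1}^k\#m_i\Big).$$
*Moreover, for all $D\ge1$, all $K_1,\dots,K_D\in\mathcal D_\star$ and all polynomials $P_1,\dots,P_D$,*
$$\mathbb E\|s-\tilde s\|^2\le C\Big(\Big\|s-\sum_{i=1}^DP_i\mathbf 1_{K_i}\Big\|^2+\frac{LD\log n}{n}\Big).$$

The constant does not depend on $k$, and the summands may overlap and cancel arbitrarily.

***Remark:*** No rule that merely keeps or discards each $\Delta_Jy$ satisfies the first inequality when $d\ge2$. Take $D=2^j$ and a density with values in $[1/2,2]$ that has generic constant values on the $D$ diagonal cubes $I^d$, $|I|=2^{-j}$, and is constant elsewhere. It is a histogram on a recursive partition of size $O(D)$. Yet $\Delta_Js\neq0$ whenever each side of $J$ strictly contains the same such $I$, and there are at least $cD\log^{d-1}D$ such rectangles $J$. For large $n$, each of them adds at least $c/n$ to the risk of the rule.

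We turn to smoothness classes. For $\boldsymbol\sigma\in\prod_l(0,r+1)$, set $\underline\sigma=\min_l\sigma_l$ and $\alpha(\boldsymbol\sigma)=(\sum_l1/\sigma_l)^{-1}$. As in [1], let $\mathcal D_j^{\boldsymbol\sigma}$ be the partition of $Q$ into dyadic rectangles with sides $2^{-\lfloor j\underline\sigma/\sigma_l\rfloor}$. For $0<p\le\infty$, let $\mathcal S(\boldsymbol\sigma,p,R)$ be the set of functions bounded by $R$ that are, for every $j\ge0$, within $\mathbb L_p$-distance $R2^{-j\underline\sigma}$ of a piecewise polynomial on $\mathcal D_j^{\boldsymbol\sigma}$. These are the bounded parts of the largest classes of [1], those with $p'=\infty$, which contain anisotropic Besov balls.

**Theorem 4.** *Let $\tilde s$ be the estimator of Theorem 3 i) with $\mathcal D_\star=\mathcal D_{\rm full}$. Assume that $s=u_1+\dots+u_k$, where $u_i\in\mathcal S(\boldsymbol\sigma^{(i)},p_i,R)$ and $\alpha_i=\alpha(\boldsymbol\sigma^{(i)})>(1/p_i-1/2)_+$. Then*
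$$\mathbb E\|s-\tilde s\|^2\le C'\max_i\,n^{-2\alpha_i/(2\alpha_i+1)},$$
*where $C'$ depends only on $d,r,k,L,R$ and the $\boldsymbol\sigma^{(i)},p_i$.*

This is the minimax rate of the least regular component taken alone. For $k=1$, Theorem 4 does not need the further condition $q(d,\boldsymbol\sigma,p)>1$ of [1, Theorem 4], which excludes strong anisotropy. Unlike [1], it uses a known bound $L$ and a fixed degree.

### 3.4 Implementing the procedure

We count arithmetic operations on real numbers, and store elements of $\mathcal H$ through their wavelet coefficients. Each point or rectangle lies in $O(\log^dn)$ members of $\mathcal D_\star$, so computing $y$ takes $O(n\log^dn)$ operations.

By (7), there are $O(\log n)$ rounds. By Lemma 2 i), a round multiplies $\max([g],[y])$ by at most $1+C_0$, so all coefficients remain below $n^C\eta$. Each extrapolation therefore has $O(\log n)$ passes, and each selection costs $O(\#\mathcal D_\star\log^2n)$. Pruning takes linear time, using the maxima of $p_j-bj$ over final segments.

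Consider a pass for a given $J$. In each direction, the sides of the members of $\mathcal D_\star$ contained in $J$ form a tree. One sweep up this tree regularizes the mask. A second sweep computes the moments of order at most $2r$ of $\mathbf 1_{\Omega_G}$ on the halves of its intervals. These moments give, in constant time each, an orthonormal basis of $W_I^G$ and its scalar products with the ordinary wavelets of an interval $I'\subseteq I$. Furthermore, by Lemma 1 ii),
$$\Delta_{J'}^{\mathbf G}g=\sum_{J''\subseteq J'}\Delta_{J'}^{\mathbf G}\Delta_{J''}g.$$
One pass for all $J$ thus costs a constant times the number of triples $J''\subseteq J'\subseteq J$ in $\mathcal D_\star$, which is $O(\#\mathcal D_\star\log^{2d}n)$. Altogether, $\tilde s$ is computed in $O(n\log^{2d+1}n)$ operations.

## 4 Proofs of the recovery results

### 4.1 Proof of Proposition 1

In this proof we use the projections $\Delta_J$ of degree $r=0$, that is, the Haar system. Set $p(K,J)=\|\Delta_J\mathbf 1_K\|_\infty$.

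In dimension one, let $|K|=2^{-j}$ with $j\ge1$. Then $p(K,\cdot)$ equals $2^{-i}$ at the $i$-th ancestor of $K$ for $1\le i<j$, equals $2^{1-j}$ at $[0,1]$, and vanishes elsewhere. For $j=0$ it is the unit mass at $[0,1]$. By taking products, we see that in dimension $d$ the function $p(K,\cdot)$ is a probability distribution on the rectangles containing $K$, and that
$$\sum_Jp(K,J)\operatorname{dist}(K,J)\le2d.\tag{8}$$

For $\rho>0$, link two elements of $m\cup\{Q\}$ when their distance is at most $2\rho$. Let $N(\rho)$ be the number of connected groups so formed. The closed $\rho$-neighbourhoods of the groups are disjoint.

Let $\Lambda$ be the neighbourhood of a group that does not contain $Q$, and put $v=\sum_{K\in m\cap\Lambda}\mathbf 1_K$. For $J\in\Lambda$ we have $\Delta_J\mathbf 1_Q=0$, hence $\Delta_Jv=-\sum_{K\in m\setminus\Lambda}\Delta_J\mathbf 1_K$. Therefore
$$1=\|v\|_\infty\le\sum_J\|\Delta_Jv\|_\infty\le\sum p(K,J),$$
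where the last sum is over the pairs $K\in m$, $J\in\mathcal D_\star$ with exactly one member in $\Lambda$. Such a pair satisfies $\operatorname{dist}(K,J)>\rho$, and it occurs for at most two groups. Thus
$$N(\rho)-1\le2\sum_{K\in m}\sum_Jp(K,J)\mathbf 1_{\operatorname{dist}(K,J)>\rho}.$$

By Kruskal's algorithm, a minimal spanning tree of the metric space $m\cup\{Q\}$ has length $2\int_0^\infty(N(\rho)-1)\,d\rho$. By (8), this is at most $8d\,\#m$. Replacing its edges by shortest paths gives the required cluster. $\blacksquare$

### 4.2 Proof of Proposition 2

Let $G$ be a mask. If $I$ is not hidden, the members of $G$ that meet $I$ lie in $I$ and have length at most $|I|/2$. Their total length is then at most $c_I(G)|I|/\sqrt2$, so $|I\cap\Omega_G|\ge|I|/4$.

The Remez inequality implies that
$$\sup_I|P|\le C|I|^{-1/2}\|P\mathbf 1_E\|\quad\text{for every polynomial $P$ and every $E\subseteq I$ with $|E|\ge|I|/8$.}\tag{9}$$
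Consequently, every unit vector $\psi\in W_I^G$ can be written as
$$\psi=P\mathbf 1_{\Omega_G},\qquad\|P\|_\infty\le C|I|^{-1/2},\tag{10}$$
where $P$ vanishes outside $I$ and is polynomial on each half of $I$. On a hidden half we take $P=0$. We write $\|v\|_G=\sum_I\|\Delta_I^Gv\|$.

**Lemma 1.** *Let $G$ be a mask.*

*i) For a dyadic interval $S$ and a polynomial $P$, we have $\|P\mathbf 1_S\|_G\le C|S|^{1/2}\sup_S|P|$.*

*ii) Let $G'$ be a mask hiding all members of $G$, and let $\psi\in W_I^{G'}$ be a unit vector. Then $\|\psi\|_G\le C$. Moreover $\psi=\sum\Delta_{I'}^G\psi$, where the sum is over the intervals $I'\subseteq I$ not hidden by $G'$.*

*iii) Let $\psi\in W_I^G$ be a unit vector, and let $F$ be a finite family of dyadic subintervals of $I$ with $c_I(F)\le1/8$. Set $E=(I\cap\Omega_G)\setminus\bigcup F$ and $\psi'=(\psi-P')\mathbf 1_E$. Here $P'=0$ if $I=[0,1]$, and otherwise $P'$ is the polynomial that makes $\psi'$ orthogonal to all polynomials. Then $\|\psi-\psi'\|_G\le Cc_I(F)$, and $\psi-\psi'=\sum_{I'\subseteq I}\Delta_{I'}^G(\psi-\psi')$.*

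***Proof:*** i) We have $\Delta_I^G(P\mathbf 1_S)=0$ unless $I\supseteq S$. In that case, (10) bounds its norm by $C|S||I|^{-1/2}\sup_S|P|$. We sum this geometric series.

ii) By (10), $\psi=P-\sum_{S\in G',\,S\subsetneq I}P\mathbf 1_S$. Point i) gives $\|\psi\|_G\le C(1+c_I(G'))\le C$. The function $\psi$ belongs to $\mathbb L_2(\Omega_G)$, and it vanishes outside $I$ and on the intervals hidden by $G'$. If $I'\supsetneq I$, then $\Delta_{I'}^G\psi=0$ because $\psi$ is orthogonal to polynomials.

iii) Keeping only the maximal members of $F$, we may assume that they are disjoint. They cover a length at most $c_I(F)|I|$, so $|E|\ge|I|/8$. If $I\ne[0,1]$, then $\psi$ is orthogonal to $P'$, and
$$\|P'\mathbf 1_E\|^2=\int_E\psi P'=-\int_{\bigcup F}\psi P'\le Cc_I(F)|I|^{1/2}\sup_I|P'|.$$
With (9), this yields $\sup_I|P'|\le Cc_I(F)|I|^{-1/2}$. Now, with $P$ as in (10),
$$\psi-\psi'=\Big(P'\mathbf 1_I+\sum_{S\in F}(P-P')\mathbf 1_S\Big)\mathbf 1_{\Omega_G},$$
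and the bound follows from i). The last assertion holds because $\psi-\psi'$ is supported in $I\cap\Omega_G$ and, if $I\neq[0,1]$, is orthogonal to polynomials. $\blacksquare$

We pass to dimension $d$. Set
$$M_J^{\mathbf G}(g)=\sup_{J'\subseteq J}\|\Delta_{J'}^{\mathbf G}g\|,\qquad w_B(J)=\sum_{K\in B,\ K\subseteq J}\big(|K|/|J|\big)^{1/(2d)}\le\omega_B(J).$$

**Lemma 2.** *Let $\mathbf G$ be a $d$-tuple of masks, $J$ a dyadic rectangle and $g\in\mathbb L_2(Q)$.*

*i) If each mask $G'_l$ hides all members of $G_l$, then*
$$\|\Delta_J^{\mathbf G'}g\|\le C_0\sup\big\{\|\Delta_{J'}^{\mathbf G}g\|:\ J'\subseteq J,\ J'\text{ not hidden by }\mathbf G'\big\}.$$

*ii) If $f\in V_B$, then $\|\Delta_J^{\mathbf G}f\|\le Cw_B(J)M_J^{\mathbf G}(f)$.*

*iii) If the members of each $G_l$ lie in $J_l$, then $\|\Delta_J(g-\Delta_J^{\mathbf G}g)\|\le C[g]\sum_lc_{J_l}(G_l)$.*

***Proof:*** Each projection has bounded rank, and its range has an orthonormal basis of tensor products. So it suffices to test against $\psi=\bigotimes_l\psi_l$ with unit factors. Moreover, the quantity $\sum_{J'}\|\Delta_{J'}^{\mathbf G}v\|$ is multiplicative over tensor products. Point i) thus follows from Lemma 1 ii).

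For ii), we may assume that $w_B(J)\le1/8$, since the bound is trivial otherwise. For each $K\in B$ contained in $J$, choose $l$ minimizing $|K_l|/|J_l|$ and put $K_l$ in a family $F_l$. This ratio is at most $(|K|/|J|)^{1/d}$, so $\sum_lc_{J_l}(F_l)\le w_B(J)$. Let $\psi'=\bigotimes_l\psi'_l$, with $\psi'_l$ given by Lemma 1 iii).

Then $\psi'$ is orthogonal to each summand $f_K$ of $f$. Indeed, if $K\subseteq J$ or $K\cap J=\emptyset$, then $\psi'$ vanishes on $K$. Otherwise $K_l\supsetneq J_l$ for some $l$. In that case $f_K$ is polynomial in $x_l$ on $J_l$, while $\psi'_l$ is orthogonal to polynomials. Hence
$$|\langle f,\psi\rangle|=|\langle f,\psi-\psi'\rangle|\le M_J^{\mathbf G}(f)\Big(\prod_l\big(1+Cc_{J_l}(F_l)\big)-1\Big)\le Cw_B(J)M_J^{\mathbf G}(f).$$

For iii), the case $\sum_lc_{J_l}(G_l)>1/8$ follows from i), starting from empty masks. In the other case, take $\psi$ in the range of $\Delta_J$, and apply Lemma 1 iii) to $\psi_l$ with the empty mask and $F=G_l$. Then $\psi'_l=\Delta_{J_l}^{G_l}\psi_l$, so $\langle g-\Delta_J^{\mathbf G}g,\psi\rangle=\langle g,\psi-\psi'\rangle$. We conclude as in ii). $\blacksquare$

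We now prove Proposition 2. Fix $J$ and put $e=g-f$. By Lemma 2 i), starting from empty masks, two facts hold for all masks $\mathbf G$. First, $\Delta_{J'}^{\mathbf G}$ vanishes on $\mathcal H$ if $J'\notin\mathcal D_\star$. Second, for every threshold $\tau$ used,
$$M_J^{\mathbf G}(e)\le4C_0t\le\tau/2.\tag{11}$$

After the pass with threshold $\tau$, all flagged rectangles are hidden, so Lemma 2 i) gives $M_J^{\mathbf G}(g)\le C_0\tau$. Hence $M_J^{\mathbf G}(g)\le2C_0\tau$ at the start of each pass, including the first one by the choice of $i_1$. By (11), $M_J^{\mathbf G}(f)\le3C_0\tau$ at that moment.

A rectangle $J'$ flagged in this pass satisfies $\|\Delta_{J'}^{\mathbf G}f\|>\tau/2$, again by (11). Lemma 2 ii) then forces $w_B(J')\ge c$.

No rectangle is flagged twice, and regularization does not increase $c_{J_l}$. The final masks therefore satisfy
$$\begin{aligned}\sum_lc_{J_l}(G_l)&\le C\sum_{J'\subseteq J}\Big(\frac{|J'|}{|J|}\Big)^{1/(2d)}w_B(J')\\&=C\sum_{K\in B,\ K\subseteq J}\Big(\frac{|K|}{|J|}\Big)^{1/(2d)}\#\{J':K\subseteq J'\subseteq J\}\ \le\ C\omega_B(J),\end{aligned}$$
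since the last cardinality is at most $(1+\log_2(|J|/|K|))^d$. They also satisfy $M_J^{\mathbf G}(f)\le Ct$, since the last threshold is $8C_0t$. Finally,
$$\Delta_J(\mathcal E_t(g)-f)=\Delta_J(e-\Delta_J^{\mathbf G}e)-\Delta_J\Delta_J^{\mathbf G}f.$$
Both terms have norm at most $Ct\,\omega_B(J)$, by points iii) and ii) of Lemma 2 respectively. $\blacksquare$

### 4.3 Proof of Theorem 1

Put $\xi=y-f$, and abbreviate $\Delta_Jv$ to $v_J$. We call a cluster $B\supseteq B_0$ *admissible* for the round with parameter $t$ if, at the start of that round,
$$\|(g-f)_J\|\le4t\quad\text{for all }J\in\mathcal D_\star\setminus B.$$
If $D\le\#\mathcal D_\star$, then (5) gives $\|f\|\le\|y\|+\eta\sqrt{2\#\mathcal D_\star}$, so $B_0$ is admissible for the first round. If $D>\#\mathcal D_\star$, we use $B=\mathcal D_\star$. In both cases, the first round has an admissible cluster of size at most $\#B_0+D$.

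Consider a round with $t=b\eta$ and an admissible cluster $B$, and set $N=\#B+D$.

*Step 1: the error after extrapolation.* The function $f+\Pi_B(g-f)$ belongs to $V_B$ and satisfies the assumption of Proposition 2. Therefore $\rho=f-h$ satisfies $\|\rho_J\|\le C_1t\,\omega_B(J)$ for $J\notin B$.

Let $\delta(J)=\operatorname{dist}(J,B)$. Summing over the rectangles that contain each $K\in B$, we get
$$\sum_J(1+\delta(J))^2\omega_B(J)\le\#B\sum_{a\in\mathbb N^d}(1+a_1+\dots+a_d)^2\,2^{-(a_1+\dots+a_d)/(3d)}\le CN.$$
Set $X=B\cup\{J:C_1\omega_B(J)>1/2\}$. Then
$$\sum_{J\in X}(1+\delta(J))^2\le CN,\qquad\max_{J\notin X}\|\rho_J\|\le t/2,\qquad\sum_{J\notin X}\|\rho_J\|^2\le Ct^2N.\tag{12}$$
By the Cauchy–Schwarz inequality, any $X'\subseteq X$ can be joined to $B$ by adding at most
$$\sum_{J\in X'}\delta(J)\le C\sqrt{N\,\#X'}\tag{13}$$
rectangles. In particular, $X$ lies in a cluster $A'$ with $\#A'\le CN$.

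*Step 2: the selected cluster.* We have $u=\rho+\xi$. By (12), every $J\in T\setminus X$ satisfies $\|\xi_J\|\ge\|u_J\|/2>t/2$. Thus (3) and (5) give
$$\pi(A'\setminus A)+8\eta^2\#A\le\pi(A\setminus A')+17\eta^2\#A'\le4\eta^2(\#A+D)+C\eta^2N.$$
It follows that
$$\#A\le CN,\qquad\pi(X\setminus A)\le C\eta^2N.\tag{14}$$
Let $\mathcal N=\{J\in A\cup A':\|\xi_J\|>t/2\}$. Applying (5) to the cluster $A\cup A'$, we obtain
$$\#\mathcal N\le CN/b^2,\qquad (T\cap A)\setminus X\subseteq\mathcal N.\tag{15}$$

*Step 3: the next admissible cluster, when $b>1$.* We first show that pruning drops at most $2\#A/b$ elements, by the rising sun argument. Take the first dropped index $i$ and an index $j$ violating (4). Then repeat with the first dropped index that is at least $j$, and so on. The intervals $[i,j)$ so obtained are disjoint and cover all dropped indices. Each satisfies $j-i<(p_j-p_i)/b$, and summing proves the claim.

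Let $g^+$ be the output of the round. Then $(g^+-f)_J$ equals $\xi_J$ on $T'$ and $-\rho_J$ elsewhere. A cluster containing $B$ is admissible for the next round as soon as it contains
$$E=\{J:\|(g^+-f)_J\|>2t\}.$$

Let $J\in E\cap X$. If $J\in T'$ or $J\notin T$, then $\|\xi_J\|>t$, so $J\in\mathcal N$. Otherwise $J$ was dropped by pruning, or it belongs to $(T\cap X)\setminus A$. The latter set has at most $CN/b^2$ elements by (14). Hence $\#(E\cap X)\le CN/b$.

By (12), $E\setminus X\subseteq T'\setminus X$. Split the indices $i\le k$ with $J^i\notin X$ into maximal runs of consecutive integers. By (15), the total length of these runs is at most $\#\mathcal N$. In a run that contains a kept index, let $i$ be the first such index and let $j$ be the index following the run. Then $J^j\in X$. The part of the walk between times $p_i$ and $p_j$ joins all kept elements of the run to $J^j$, and by (4) its length is at most $b(j-i)$.

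These parts of the walk have total length at most $b\,\#\mathcal N\le CN/b$, and they end at no more than $\#\mathcal N$ elements of $X$. We add them to $B$, and we use (13) to join their endpoints and $E\cap X$ to $B$. This gives a cluster $B^+$, admissible for the next round, with
$$\#B^++D\le N(1+Cb^{-1/2}).$$
The product $\prod_{i\ge1}(1+C2^{-i/2})$ converges. So in every round we can take $N\le C(\#B_0+D)$.

*Step 4: the last round.* Now $t=\eta$ and $T'=T\cap A$. For $J\in X\setminus T'$, we use $\|\rho_J\|^2\le2\|u_J\|^2+2\|\xi_J\|^2$, and we note that either $\|u_J\|\le\eta$ or $J\in T\setminus A$. This gives
$$\|g^+-f\|^2\le\|\Pi_A\xi\|^2+\sum_{J\notin X}\|\rho_J\|^2+2\eta^2\#X+2\pi(X\setminus A)+2\|\Pi_{A'}\xi\|^2.$$
By (5), (12) and (14), each term is at most $C\eta^2N$. $\blacksquare$

## 5 Proof of Theorem 2

We reduce from the maximum cut problem for unweighted graphs, which is NP-hard [8]. Consider a graph with $e$ edges and maximum cut $\mu$.

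*From cuts to disjoint lines.* For each ordered pair $(a,b)$ of adjacent vertices, create a directed path $a\to x\to x'\to b$ with two new vertices. The vertices now fall into three classes $\mathcal V_1,\mathcal V_2,\mathcal V_3$, and each of the $6e$ arcs goes from some $\mathcal V_l$ to $\mathcal V_{l+1}$, with indices modulo $3$.

Label the vertices by $0$ or $1$, and count the arcs going from $1$ to $0$. Given the labels of $a$ and $b$, the best count on their path is $2$ if these labels are $(1,0)$, and $1$ otherwise. The maximal total count is thus $2e+\mu$. Equivalently, $2e+\mu$ is the largest size of a set of arcs in which no head is also a tail.

Choose a power of two $N>\max(6e,2)$, of polynomial size, and name the vertices by distinct even integers in $\{0,\dots,N-1\}$. To an arc from $a\in\mathcal V_l$ to $b\in\mathcal V_{l+1}$, associate the line $\{z_l=a,\ z_{l+1}=b\}$ of the grid $\{0,\dots,N-1\}^3$. Two distinct lines meet exactly when the head of one arc is the tail of the other. So the largest number of disjoint lines is $2e+\mu$.

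*From lines to penalized least squares.* Define an array $v$ with sign $(-1)^{z_1+z_2+z_3}$, and with modulus $\sqrt{1-2/N}$ on the lines and $N^2$ elsewhere. For a dyadic partition of the grid, set
$$F(m)=\sum_{K\in m}\Big(1+\sum_{z\in K}(v_z-\bar v_K)^2\Big),$$
where $\bar v_K$ is the mean of $v$ on $K$. Define the gain of a rectangle with $k$ cells as $k-1-\sum_{z\in K}(v_z-\bar v_K)^2$. Then $F(m)$ equals $N^3$ minus the total gain.

Single cells have gain $0$. If $k\ge2$ and $K$ contains a cell outside the lines, then this cell has a neighbour of opposite sign in $K$. The sum of squares is then at least $N^4/2$, and the gain is negative.

Suppose now that $k\ge2$ and that $K$ lies in the union of the lines. Then $K$ has no cell with two odd coordinates, so it is a segment. Its gain is $2k/N-1$, which equals $1$ if $k=N$ and is nonpositive otherwise. Since $N>6e$, such a segment of length $N$ must be one of the lines. Therefore
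$$\min F=N^3-2e-\mu.$$

For $d>3$, use the array $N^{-(d-3)/2}v_{z_1z_2z_3}$ on $\{0,\dots,N-1\}^d$, which we still call $v$. The value of $F$ at a partition is at least the average of the three-dimensional values at its slices, with equality for cylindrical partitions. So the minimum is unchanged.

*From arrays to samples.* Take $2^{j_\star}=N$ and $\gamma=\kappa_1+\kappa_2+(\kappa_3+\kappa_4+\kappa_5)\log(8d)$. For a large integer $M$, place $n_z=M^2+M\sqrt\gamma\,v_z+O(1)$ points in the cell $z$. With $\bar n_K$ the mean of the $n_z$ on $K$,
$$-\sum_{K\in m}\frac{n_K^2}{n|K|}=\frac{N^d}{n}\Big(\sum_{K\in m}\sum_{z\in K}(n_z-\bar n_K)^2-\sum_zn_z^2\Big).$$
The numbers $n/(N^dM^2)$, $n_K/(n|K|)$ and $\widehat L$ are all $1+O(N^2/M)$. Since $\sum_{K\in m}|K|=1$, we obtain, uniformly in $m$,
$$\mathrm{crit}(m)=\gamma F(m)+\text{(a term independent of $m$)}+O(N^C/M).$$
Let $M$ be a sufficiently large fixed power of $N$. Then the sample has polynomial size, $N^d\le n/\log n$, and any minimizer $\hat m$ of $\mathrm{crit}$ satisfies $F(\hat m)\le\min F+1/4$. This determines $\mu$. $\blacksquare$

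## 6 Proof of Theorem 3

We first control the noise on all clusters at once.

**Lemma 3.** *Assume that $L\ge1$ and that $\int u^2s\le L\|u\|^2$ for all $u\in\mathcal H$. For a suitable constant $C_2$, the variable*
$$Z=\max_{A\text{ cluster}}\big(\|\Pi_A(y-s)\|^2-C_2L\,\#A/n\big)_+$$
*satisfies $\mathbb EZ\le CL/n$.*

***Proof:*** For $u\in\mathcal H$, let $\nu(u)=\langle y-s,u\rangle$. Bernstein's inequality [3, Section 2.8] gives, for $z>0$,
$$\mathbb P(\nu(u)\ge z)\le\exp\Big(-\frac{cnz^2}{L\|u\|^2+z\|u\|_\infty}\Big).\tag{16}$$
Apply this to the $O(n)$ elements of a wavelet basis of $\mathcal H$ and to their opposites, which are all bounded by $C\sqrt{n/\log n}$. We obtain an event $\Omega_\star$ of probability at least $1-Cn^{-2}$ on which $\|\Delta_J(y-s)\|\le C\sqrt{L\log(n)/n}$ for all $J\in\mathcal D_\star$. By (6), on this event $\|\Pi_A(y-s)\|_\infty\le C_3\sqrt L$ for every $A\subseteq\mathcal D_\star$.

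Fix a cluster $A$ and $\theta>0$. Let $\mathcal K$ be the set of functions $u$ in the range of $\Pi_A$ with $\|u\|\le\theta$ and $\|u\|_\infty\le C_3\sqrt L$. On $\Omega_\star$, if $\|\Pi_A(y-s)\|\ge\theta$, then rescaling $\Pi_A(y-s)$ to norm $\theta$ shows that $\sup_{\mathcal K}\nu\ge\theta^2$.

The set $\mathcal K$ is the unit ball of a norm in dimension at most $C\#A$. It has a $1/2$-net for that norm with at most $5^{C\#A}$ points, and $\sup_{\mathcal K}\nu$ is at most twice the maximum of $\nu$ over the net. By (16),
$$\mathbb P\big(\Omega_\star\cap\{\|\Pi_A(y-s)\|\ge\theta\}\big)\le5^{C\#A}\exp(-cn\theta^2/L).$$
Take $\theta^2=(C_2\#A+x)L/n$ and sum over clusters, of which at most $(3d)^{2k}$ have size $k$. If $C_2$ is large enough, we get $\mathbb P(\Omega_\star\cap\{Z>xL/n\})\le e^{-cx}$ for all $x>0$. Outside $\Omega_\star$, we use the bound $Z\le Cn$, which follows from (7). $\blacksquare$

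To prove i), take $\kappa\ge2C_2$, a cluster $B$ and $f\in V_B$. For every cluster $A$,
$$\|\Pi_A(y-f)\|^2\le\eta^2\#A+2Z+2\|s-f\|^2.$$
So (5) holds with $\eta^2D=2Z+2\|s-f\|^2$, and Theorem 1 gives
$$\|s-\tilde s\|^2\le C\big(\|s-f\|^2+\eta^2\#B+Z\big).\tag{17}$$
It remains to take expectations.

For ii), let $\bar L=\max_{K\in\mathcal D_\star}|K|^{-1}\int_Ks$, so that $1\le\bar L\le\|s\|_\infty$. Each $u\in\mathcal H$ is polynomial on the $2^d$ subcubes of every smallest cube of $\mathcal D_{\rm grid}$. Hence $\int u^2s\le C_4\bar L\|u\|^2$ with $C_4\ge1$, and Lemma 3 applies with $L=C_4\bar L$.

Since $n|K|\ge\log n$ on $\mathcal D_{\rm grid}$, the Chernoff bounds for binomial variables give
$$\mathbb P(\widehat L<\bar L/2)\le n^{-\bar L/8},\qquad\mathbb P(\widehat L\ge x\bar L)\le\#\mathcal D_\star\,2^{-x\log n}\quad(x\ge6).$$
The second bound yields $\mathbb E\widehat L\le C\bar L$. The first one, together with $\widehat L\ge1$, yields $\mathbb P(\widehat L<\bar L/16)\le n^{-2}$.

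Take $\kappa\ge32C_2C_4$. Theorem 1 is deterministic, so it applies to a random $\eta$. Thus (17) holds when $\widehat L\ge\bar L/16$. Otherwise, by (7), it holds with $Z$ replaced by $Cn$. Taking expectations completes the proof. $\blacksquare$

## 7 Proof of Theorem 4

In this proof, $C'$ may depend on all the parameters listed in the theorem, and we may assume that $n$ is large. Consider one component $u\in\mathcal S(\boldsymbol\sigma,p,R)$, and set $\alpha=\alpha(\boldsymbol\sigma)$ and $D=n^{1/(2\alpha+1)}$. It suffices to find a cluster $B$ and $f\in V_B$ with
$$\#B\le C'D,\qquad\|u-f\|\le C'D^{-\alpha}.$$
Theorem 3 is then applied to the union of the $k$ clusters.

We may assume that $p\le2$, and we put $\beta=1/p-1/2\in[0,\alpha)$. Let $N_j=\#\mathcal D_j^{\boldsymbol\sigma}$. Then $2\le N_{j+1}/N_j\le C'$ and $2^{-j\underline\sigma}\le N_j^{-\alpha}$.

Let $v_j$ be a best $\mathbb L_p$-approximation of $u$ by a piecewise polynomial on $\mathcal D_j^{\boldsymbol\sigma}$, and set $v_{-1}=0$. The equivalence of quasi-norms on polynomials, applied on each rectangle, gives $\|v_j\|_\infty\le C'$. Let $j_1$ be the largest $j$ such that $N_j\le n/\log^{2d}n$. Then
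$$\|u-v_{j_1}\|^2\le C'\|u-v_{j_1}\|_p^p\le C'N_{j_1}^{-\alpha p}\le C'D^{-2\alpha},$$
because the condition $\alpha>\beta$ is equivalent to $\alpha p>2\alpha/(2\alpha+1)$.

We compress $v_{j_1}$ level by level, as in Birgé and Massart [5]. For $j\le j_1$ and $K\in\mathcal D_j^{\boldsymbol\sigma}$, set $f_K=(v_j-v_{j-1})\mathbf 1_K$. Since $\|f_K\|\le C'N_j^\beta\|f_K\|_p$, we have
$$\Big(\sum_{K\in\mathcal D_j^{\boldsymbol\sigma}}\|f_K\|^p\Big)^{1/p}\le C'N_j^{\beta-\alpha}.$$
Choose $\varepsilon>0$ with $\varepsilon\beta<\alpha-\beta$. At levels with $N_j\le D$, keep all terms. At the other levels, keep the $\lfloor D(D/N_j)^\varepsilon\rfloor$ terms of largest norm. Let $f$ be the sum of the kept terms.

Removing the $\ell$ largest entries of a sequence leaves an $\ell_2$-norm of at most $(\ell+1)^{-\beta}$ times its $\ell_p$-quasi-norm. The terms discarded at level $j$ have disjoint supports, so their sum has norm at most
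$$C'D^{-\alpha}(D/N_j)^{\alpha-\beta-\varepsilon\beta}.$$
Summing over the levels with $N_j>D$ gives $\|v_{j_1}-f\|\le C'D^{-\alpha}$.

Each rectangle of a level $j\ge1$ with $N_j\le D$ is within distance $C'$ of the previous level. Each other kept rectangle is within distance $C'(1+\log(N_j/D))$ of the last complete level. All kept rectangles therefore lie in a cluster of size at most
$$C'\sum_{N_j\le D}N_j+C'D\sum_{N_j>D}(D/N_j)^\varepsilon\big(1+\log(N_j/D)\big)\le C'D.\qquad\blacksquare$$

## References

[1] N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. arXiv:1102.3108, 2011. Statement numbers refer to this version.

[2] B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 1993.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

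[4] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49, 2021. arXiv:1911.11562.

[5] L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constr. Approx.* 16, 2000.

[6] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1997.

[7] P. L. Dragotti and M. Vetterli. Wavelet footprints: theory, algorithms, and applications. *IEEE Trans. Signal Process.* 51, 2003.

[8] M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[9] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.

[10] C. Hegde, P. Indyk and L. Schmidt. A fast, adaptive variant of the Goemans–Williamson scheme for the prize-collecting Steiner tree problem. *11th DIMACS Implementation Challenge*, 2014.

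[11] C. Hegde, P. Indyk and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.

[12] J. Hershberger, S. Suri and C. Tóth. Binary space partitions of orthogonal subdivisions. *SIAM J. Comput.* 34, 2005.

[13] H. Karloff, F. Korn, K. Makarychev and Y. Rabani. On parsimonious explanations for 2-D tree- and linearly-ordered data. *STACS*, 2011. arXiv:1101.1941.

[14] M. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* 10, 2000.

[15] R. Rahm, E. Sawyer and B. Wick. Weighted Alpert wavelets. *J. Fourier Anal. Appl.* 27, 2021.

[16] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*, 2022.

[17] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
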